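\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{re}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}

\begin{document}

\begin{center}\Large CONVEX SETS WITH CONVEX DUALITY IMAGE:\\ RIGIDITY OF THE FEASIBLE SET IN HYBRID ALGORITHMS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsection*{\normalsize ABSTRACT}
Some hybrid algorithms average two points of a closed convex set $C$ through the normalized duality mapping $J$, and then apply an operator that is defined only on $C$. This is legitimate exactly when $JC$ is convex. We ask which sets have this property, and show that there are very few. In $L_p[0,1]$, $p\neq2$, every such proper subset with nonempty interior lies between two balls centred at the origin, with a ratio of radii that depends only on $p$. In $\ell_p$ the same holds if the origin is an interior point, and we find the best ratio. Finally, every separable, uniformly convex and uniformly smooth space of dimension at least three has an arbitrarily close norm of the same kind for which the only such sets are centred balls, intervals on lines through the origin, and the whole space.

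\medskip\noindent
2010 \emph{Mathematics Subject Classification} 46B03, 46B20, 46E30, 47H09, 47J25.

\medskip\noindent
\textbf{KEYWORDS}: Normalized duality mapping, hybrid algorithm, generalized projection, sunny generalized nonexpansive retract, renorming.

\subsection*{\normalsize INTRODUCTION}
Let $E$ be a uniformly convex and uniformly smooth real Banach space with dual $E^*$ and closed unit ball $\B$. The normalized duality mapping $J$ assigns to $x\in E$ the unique $Jx\in E^*$ with $\la x,Jx\ra=\|x\|^2=\|Jx\|^2$.

\begin{re}
In a Hilbert space $J$ is the identity. In $L_p$, $1<p<\infty$, we have $Jx=\|x\|^{2-p}|x|^{p-1}\sgn x$ for $x\ne0$. The inverse is given by the same formula with the conjugate exponent $q$ in place of $p$.
\end{re}

Let $C\subset E$ be nonempty, closed and convex, and let $\Pi_C$ be Alber's generalized projection \cite{alber}. Matsushita and Takahashi \cite{mt} approximated fixed points of relatively nonexpansive mappings by taking convex combinations in $E^*$. Agha Ibiam, Madu, Ofoedu, Onyi and Zegeye \cite{source} built this device into a hybrid algorithm for equilibrium, variational inequality and fixed point problems. Their data are relatively nonexpansive mappings $T_j:C\to C$, inverse strongly monotone mappings $A_i:C\to E^*$, bifunctions $f_k$, and continuous monotone mappings $B_k:C\to E^*$. From $x_n\in C$ they compute
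\begin{equation}\label{scheme}
z_n=\Pi_CJ^{-1}(Jx_n-\lambda_nA_{n+1}x_n),\qquad
y_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JT_{n+1}z_n\big),
\end{equation}
with $0<\alpha_n<1$, and then solve auxiliary equilibrium problems that involve $B_ky_n$. Since $B_k$ is defined only on $C$, this needs $y_n\in C$, and convexity of $C$ does not guarantee it. For which sets $C$ can the algorithm be run?

We call a nonempty closed set $C\subset E$ \emph{doubly convex} if both $C$ and $JC$ are convex. Lemma \ref{run} below shows that these are the sets in question. In a Hilbert space every closed convex set is doubly convex. In every space, the following \emph{trivial} sets are doubly convex: the closed intervals (bounded or not) on lines through the origin, the balls $r\B$, and $E$.

Convexity of $JC$ also arises elsewhere. Kohsaka and Takahashi \cite{kt} showed that it characterizes the sunny generalized nonexpansive retracts of Ibaraki and Takahashi \cite{it}. Double convexity is a standing hypothesis in a line of work on hybrid methods; see Uba \cite{uba} for a recent instance. The closest structural results known to us concern subspaces. By Calvert \cite{calvert}, a closed subspace is doubly convex exactly when it is the range of a contractive linear projection. Bosznay and Garay \cite{bg} showed that for most norms on $\R^n$, $n\ge3$, no subspace of dimension between $2$ and $n-1$ is such a range. Beyond subspaces, we know only of individual examples, such as those of Khan, Kong and Li \cite{kkl} in $\ell_3^3$.

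Our aim is to describe the doubly convex sets with nonempty interior in $L_p$, and to construct norms for which every doubly convex set is trivial. The construction uses the standard device of adding a series of small norms \cite{dgz}. Its conclusion is similar in spirit to the scarcity of convex sets in generic Riemannian manifolds, found by Lytchak and Petrunin \cite{lp}.

\subsection*{\normalsize PRELIMINARIES}
We use three known results.

\begin{lem}[\cite{cior,dgz}]\label{J}
A norm is uniformly smooth if and only if it is Fr\'echet differentiable off the origin and its derivative is uniformly continuous on the unit sphere. If $E$ is uniformly convex and uniformly smooth, then so is $E^*$, and $Jx=\|x\|\,\nabla\|\cdot\|(x)$ for $x\neq0$. Moreover, $J$ is a homeomorphism onto $E^*$, $J(tx)=tJx$ for $t\in\R$, and $J^{-1}$ is the duality mapping of $E^*$.
\end{lem}

Thus $C\mapsto JC$ is a bijection between the doubly convex subsets of $E$ and those of $E^*$. It preserves interiors and centred balls.

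\begin{lem}[\cite{alber,kt}]\label{Q}
Let $E$ be uniformly convex and uniformly smooth, and let $C\subset E$ be nonempty and closed with $JC$ convex. Then $Q=J^{-1}\Pi_{JC}J$ is a continuous retraction of $E$ onto $C$. For $w\in E$ and $z\in C$, we have $z=Qw$ if and only if
\begin{equation}\label{Qchar}
\la w-z,Jx-Jz\ra\le0\quad\text{for all }x\in C.
\end{equation}
\end{lem}

\begin{lem}[see \cite{bog}]\label{sier}
If $\nu$ is an atomless probability measure on $\Omega$, there is a measurable $\zeta:\Omega\to[0,1]$ with $\nu\{\zeta\le t\}=t$ for $0\le t\le1$.
\end{lem}

Throughout, $L_p=L_p(\Omega,\mu)$ is real, of dimension at least two, and $\mu$ is $\sigma$-finite. We assume $1<p<\infty$ and $p\neq2$, and put
$$\frac1p+\frac1q=1,\qquad \bar p=\max\{p,q\},\qquad K_p=2^{2/\bar p}\,\frac{\bar p-1}{\bar p-2}.$$
We write $L_p(A)$ for the functions that vanish off $A$. If $e_1,e_2$ are disjointly supported unit vectors, then so are $Je_1,Je_2$, and
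\begin{equation}\label{plane}
J\big(u^{1/p}e_1+(1-u)^{1/p}e_2\big)=u^{1/q}Je_1+(1-u)^{1/q}Je_2,\qquad0\le u\le1.
\end{equation}

Let $C$ be doubly convex with $0\in\inte C$, and let $g$ be its Minkowski functional. Then $g^*=g\circ J^{-1}$ is the Minkowski functional of $JC$, so $g$ and $g^*$ are both sublinear and Lipschitz. Conversely, if $g\ge0$ and $g\circ J^{-1}$ are both continuous and sublinear, then $\{g\le1\}$ is a doubly convex neighbourhood of $0$.

\subsection*{\normalsize RESULTS}
We first record the connection with the algorithm.

\begin{lem}\label{run}
Let $C$ be nonempty, closed and convex. The points $y_n$ in \eqref{scheme} belong to $C$ for every choice of the data if and only if $C$ is doubly convex. If $C$ is not doubly convex, then $y_0\notin C$ for some problem that has a solution.
\end{lem}

\begin{proof}
If $JC$ is convex, then $Jy_n\in JC$. Otherwise there are $x_0,v\in C$ and $\alpha_0\in(0,1)$ with $\alpha_0Jx_0+(1-\alpha_0)Jv\notin JC$. Take $A_i=0$, $f_k=0$, any $B_k$ vanishing at $v$, and $T_j\equiv v$. A constant mapping is continuous and relatively nonexpansive, $v$ is a common solution, and $y_0\notin C$.
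\end{proof}

The next lemma contains the basic estimate in $L_p$. For $p>2$ put
$$b=\frac1{K_p}=2^{-2/p}(2-q),\qquad \sigma(u)=u^{1/q}+(1-u)^{1/q}.$$

\begin{lem}\label{two}
Let $p>2$, and let $g$ be the Minkowski functional of a doubly convex neighbourhood of $0$ in $L_p$. Let $e_1,e_2$ be disjointly supported unit vectors. Then:
\begin{itemize}
\item[(a)] $g(1_Ax)\le g(x)$ for all $x\in L_p$ and all measurable $A$;
\item[(b)] $g\big(u^{1/p}e_1+(1-u)^{1/p}e_2\big)\ge b\,\sigma(u)\,g(e_1+e_2)$ for $0\le u\le1$;
\item[(c)] $g(e_2)\ge b\,g(e_1+e_2)\ge b\,g(e_1)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) As $t\to0$,
$$J(e_1+te_2)=(1+|t|^p)^{(2-p)/p}\big(Je_1+|t|^{p-2}t\,Je_2\big)=Je_1+o(t).$$
Since $g^*$ is Lipschitz, the convex function $t\mapsto g(e_1+te_2)=g^*(J(e_1+te_2))$ has derivative $0$ at $0$. So it is minimal there. Apply this to the normalizations of $1_Ax$ and $x-1_Ax$; if either vanishes, there is nothing to prove.

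(b) For $s\in\R^2$ put $\Gamma(s)=g(s_1e_1+s_2e_2)$ and $\Gamma^*(s)=g^*(s_1Je_1+s_2Je_2)$. Let $(\xi_1,\xi_2)$ be a subgradient of $\Gamma$ at $(1,1)$. By (a), $\xi_1,\xi_2\ge0$. By homogeneity, $\xi_1+\xi_2=g(e_1+e_2)$ and $\Gamma(s)\ge\xi_1s_1+\xi_2s_2$. The formula for $J^{-1}$ now gives, on the positive quadrant,
$$\Gamma^*(s)\ge\Lambda(s):=(s_1^q+s_2^q)^{(2-q)/q}\big(\xi_1s_1^{q-1}+\xi_2s_2^{q-1}\big),$$
with equality at $(1,1)$. As $\Gamma^*$ is convex and $\Lambda$ is smooth near $(1,1)$, the vector
$$\nabla\Lambda(1,1)=2^{-2/p}\big(q\xi_1+(2-q)\xi_2,\ (2-q)\xi_1+q\xi_2\big)$$
is a subgradient of $\Gamma^*$ at $(1,1)$. Both of its entries are at least $b(\xi_1+\xi_2)$, because $q>2-q$. Hence $\Gamma^*(s)\ge b\,g(e_1+e_2)(s_1+s_2)$ for $s_1,s_2\ge0$. By \eqref{plane}, this is (b).

(c) Take $u=0$ in (b) and use (a).
\end{proof}

\begin{theo}\label{round}
Let $C\ne L_p$ be a doubly convex subset of $L_p$ with $0\in\inte C$. Then:
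\begin{itemize}
\item[(i)] $1_Ax\in C$ for all $x\in C$ and all measurable $A$;
\item[(ii)] there is $r>0$ such that $r\B\subset C\subset K_p^2\,r\B$;
\item[(iii)] if $\mu$ is atomless, then $K_p^2$ may be replaced in {\rm(ii)} by the smaller number $2^{2/\bar p}K_p$.
\end{itemize}
\end{theo}

\begin{proof}
For $p>2$, (i) is Lemma \ref{two}(a). For $p<2$ and $x\neq0$ we have $J(1_Ax)=(\|1_Ax\|/\|x\|)^{2-p}\,1_AJx$, and the scalar factor lies in $[0,1]$. So (i) follows from (i) for $JC\subset L_q$.

Statements (ii) and (iii) are unchanged when $C$ is replaced by $JC$, so let $p>2$. The Minkowski functional $g$ of $C$ is not identically zero. It suffices to bound $g(x)$ by the stated multiple of $g(y)$ for all unit vectors $x,y$. Note that
\begin{equation}\label{eight}
K_p^{\,p}=4\Big(1+\frac1{p-2}\Big)^p\ge4\Big(1+\frac p{p-2}\Big)>8 .
\end{equation}

\emph{Step 1: splitting $y$.} Suppose that $\eta=\|1_Ay\|^p\in(0,1)$. Write
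$$x=\xi^{1/p}x_1+(1-\xi)^{1/p}x_2,\qquad y=\eta^{1/p}y_1+(1-\eta)^{1/p}y_2,$$
with unit vectors $x_1,y_1\in L_p(A)$ and $x_2,y_2\in L_p(\Omega\setminus A)$. By Lemma \ref{two}(c) and (a),
$$g(x_1)\le K_p\,g(y_2)\le K_p(1-\eta)^{-1/p}g(y),\qquad g(x_2)\le K_p\,g(y_1)\le K_p\,\eta^{-1/p}g(y).$$
Sublinearity of $g^*$, \eqref{plane} and H\"older's inequality give
\begin{equation}\label{split}
g(x)=g^*(Jx)\le\xi^{1/q}g(x_1)+(1-\xi)^{1/q}g(x_2)\le K_p\big(\eta(1-\eta)\big)^{-1/p}g(y).
\end{equation}
If $\mu$ is atomless, Lemma \ref{sier} lets us take $\eta=\frac12$. This proves (iii).

\emph{Step 2: reduction to finite dimensions.} By density we may suppose that $x$ and $y$ lie in the span $Y$ of disjointly supported unit vectors $e_1,\dots,e_n$, where $n\ge2$. Then $JY$ is the span of the $Je_i$. We may also suppose that $x$ maximizes $g$ on the unit sphere of $Y$ and, after scaling $g$, that $g(x)=1$. We must show that $g(y)\ge b^2$.

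On $Y$ we have $g\le\|\cdot\|$ with equality at $x$. So every subgradient of $g|_Y$ at $x$ equals the derivative of the norm there. The same applies to $g^*$ on $JY$ at $Jx$. Hence
\begin{equation}\label{tangent}
g(z)\ge\la z,Jx\ra\quad\text{and}\quad g(z)\ge\la x,Jz\ra\qquad\text{for all }z\in Y.
\end{equation}
If $\|1_Ay\|^p\in[\frac13,\frac23]$ for some $A$, then \eqref{split} and \eqref{eight} give $1\le(9/2)^{1/p}K_p\,g(y)\le K_p^2\,g(y)$, as required. Otherwise one coordinate of $y$, say the first, carries more than two thirds of $\|y\|^p$.

\emph{Step 3: a dominant coordinate.} Write
$$y=(1-\delta)^{1/p}e+\delta^{1/p}y',\qquad x=(1-\tau)^{1/p}\tilde e+\tau^{1/p}x'.$$
Here $0\le\delta<\frac13$, $0\le\tau\le1$, $e,\tilde e\in\{\pm e_1\}$, and $x',y'$ are unit vectors in the span of $e_2,\dots,e_n$. By Lemma \ref{two},
\begin{equation}\label{first}
g(y)\ge(1-\delta)^{1/p}g(e)\ge b(1-\delta)^{1/p}g(x').
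\end{equation}
If $\tau\ge\frac12$, then $g(x')\ge\tau^{1/p}$ by \eqref{tangent}. So $g(y)\ge3^{-1/p}b\ge b^2$ by \eqref{eight}.

Let $\tau<\frac12$. Lemma \ref{two}(c) and \eqref{tangent} give $g(x')\ge b\,g(\tilde e+x')\ge b\,\sigma(\tau)$. With \eqref{first}, this yields
$$g(y)\ge b^2(1-\delta)^{1/p}\sigma(\tau).$$
On the other hand, Lemma \ref{two}(b), (a), (c) and \eqref{tangent}, in this order, give
$$g(y)\ge b\,\sigma(\delta)\,g(e+y')\ge b\,\sigma(\delta)\,g(y')\ge b^2\sigma(\delta)\,g(\tilde e)\ge b^2\sigma(\delta)(1-\tau)^{1/p}.$$
For $0\le t\le\frac12$ we have $(1-t)^{1/p}\sigma(t)=1-t+t^{1/q}(1-t)^{1/p}\ge1$. Multiplying the two lower bounds, we obtain $g(y)^2\ge b^4$.
\end{proof}

The constant in (ii) cannot be improved in $\ell_p$, or even in $\ell_p^2$.

\begin{theo}\label{sharp}
Every $L_p$ contains a doubly convex neighbourhood $C\neq L_p$ of $0$ for which $r\B\subset C\subset R\B$ implies $R\ge K_p\,r$. If $\mu$ has an atom, there is one for which it implies $R\ge K_p^2\,r$.
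\end{theo}

\begin{proof}
By duality we may assume $p>2$. Put $a=2^{-2/p}q$, so that $a>b$, and define
$$h(u)=\begin{cases}a\,u^{1/q}+b(1-u)^{1/q},&0\le u\le\frac12,\\[2pt] u^{1/p},&\frac12\le u\le1.\end{cases}$$
At $u=\frac12$ both branches have value $2^{-1/p}$ and derivative $\frac2p2^{-1/p}$. Thus $h$ is $C^1$ on $(0,1)$. Also $h'>0$, $h(0)=b$ and $h(1)=1$. For $\rho\in\{p,q\}$ and $\alpha,\beta\ge0$ put
$$\Psi_\rho(\alpha,\beta)=(\alpha^\rho+\beta^\rho)^{1/\rho}\;h\Big(\frac{\alpha^\rho}{\alpha^\rho+\beta^\rho}\Big),\qquad\Psi_\rho(0,0)=0.$$
We claim that $\Psi_\rho$ is convex and nondecreasing in each variable.

By homogeneity, convexity reduces to that of $t\mapsto\Psi_\rho(t,1)=(1-u)^{-1/\rho}h(u)$, where $u=t^\rho/(1+t^\rho)$. For $t\neq1$, the second derivative in $t$ is a linear second order differential expression in $h$ with positive leading coefficient. It vanishes when $h$ is replaced by $u^{1/\rho}$ or $(1-u)^{1/\rho}$, since $\Psi_\rho$ is then linear. It is therefore a positive multiple of
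$$D_\rho h=u(1-u)h''+\Big(1-\frac1\rho\Big)(1-2u)h'+\frac h{pq},$$
which annihilates the same two functions. Now $D_qh=0$ on $(0,\frac12)$, $D_ph=0$ on $(\frac12,1)$, and
$$D_ph-D_qh=\Big(\frac1q-\frac1p\Big)(1-2u)h'.$$
So $D_ph\ge0$ and $D_qh\ge0$ on both intervals, which proves convexity.

Both factors of $\Psi_\rho$ are nondecreasing in $\alpha$. For $\beta\le\alpha$ we have $\Psi_\rho=\alpha^{\rho/p}(\alpha^\rho+\beta^\rho)^{1/\rho-1/p}$, which is nondecreasing in $\beta$ because $\rho\le p$. Convexity extends this to all $\beta$, and continuity to $\alpha=0$. The claim follows.

Choose $A$ such that $A$ and $\Omega\setminus A$ have positive measure, and put $g(x)=\Psi_p(\|1_Ax\|,\|x-1_Ax\|)$. By \eqref{plane}, $g(J^{-1}s)=\Psi_q(\|1_As\|,\|s-1_As\|)$. Both functions are sublinear, and $g$ takes the values $1$ and $b$ on the unit sphere. So $C=\{g\le1\}$ proves the first assertion.

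Now let $e$ be the normalized indicator of an atom. Write $x=te+x'$, with $x'$ vanishing on the atom. For $t\in\R$ and $\beta\ge0$ put
$$\Phi_\rho(t,\beta)=\Psi_\rho(t^+,\beta)+b\,\Psi_\rho(\beta,t^-)-b\beta=
\begin{cases}\Psi_\rho(t,\beta),&t\ge0,\\ b\,\Psi_\rho(\beta,-t),&t\le0.\end{cases}$$
The first expression shows that $\Phi_\rho$ is convex, and the second that it is nondecreasing in $\beta$. Hence $g(x)=\Phi_p(t,\|x'\|)$ is sublinear. By \eqref{plane}, $g\circ J^{-1}$ has the same form with $\Phi_q$, so it is sublinear too. Finally, $g(e)=1$ and $g(-e)=b^2$.
\end{proof}

When $\mu$ has no atoms, the hypothesis on the origin is automatic.

\begin{theo}\label{origin}
The measure $\mu$ is atomless if and only if every doubly convex subset of $L_p$ with nonempty interior has $0$ as an interior point.
\end{theo}

\begin{proof}
If $\mu$ has an atom, the functions that are nonnegative on it form a doubly convex half-space with $0$ on its boundary.

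Let $\mu$ be atomless, and let $C$ be doubly convex with $U=\inte C\neq\emptyset$. By duality we may assume $p>2$. Put $j(s)=|s|^{q-1}\sgn s$.

\emph{Step 1. Let $\mu(A)>0$, and suppose that $U$ meets $L_p(A)$. Let $z\in C\cap L_p(A)$ be nonzero almost everywhere on $A$. If $f\in L_q$ satisfies $\la x-z,f\ra\le0$ for all $x\in C$, then $f$ vanishes off $A$.}

The open set $JU$ meets $L_q(A)$, and the functions dominated by a multiple of $|Jz|$ are dense in $L_q(A)$. So there are $s\in JU$ and $M>0$ with $|s-Jz|\le M|Jz|$. Let $v\in L_q(\Omega\setminus A)$ be so small that $s+v\in JU$. For $0<\tau<1$,
$$s_\tau=Jz+\tau(s-Jz)+\tau v\in JC.$$
As $\tau\to0$ we have $\|s_\tau\|^{2-q}=\|z\|^{2-q}+O(\tau)$. Also, for $\tau M\le\frac12$, the mean value theorem gives
$$|j(Jz+\tau(s-Jz))-j(Jz)|\le c\,\tau|Jz|^{q-1}$$
with a constant $c$. Since $v$ vanishes on $A$, it follows that
$$J^{-1}s_\tau=z+\tau^{q-1}\|z\|^{2-q}j(v)+O(\tau)\quad\text{in }L_p.$$
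This point lies in $C$ and $q-1<1$, so $\la j(v),f\ra\le0$. The functions $j(v)$ fill a neighbourhood of $0$ in $L_p(\Omega\setminus A)$. Hence $f$ vanishes off $A$.

\emph{Step 2. If $U$ meets $L_p(A)$, then $1_AU\subset U$.}

This is clear if $\mu(A)=0$. Otherwise choose $w\in U\cap L_p(A)$. After a small perturbation, $w\neq0$ almost everywhere on $A$.

Suppose that the open set $\{x\in U:1_Ax\notin C\}$ is nonempty. It then contains an $x$ such that every level set of $x/w$ in $A$ is null. Indeed, Lemma \ref{sier}, applied to a probability measure equivalent to $\mu$, gives a bounded $\zeta$ with null level sets. The functions $w(\psi+\varepsilon\zeta)$, with $\psi$ simple and $\varepsilon>0$, are dense in $L_p(A)$.

The segment from $w$ to $1_Ax$ meets the boundary of $C$ at a point $z$ strictly between its ends. By the choice of $x$, $z\ne0$ almost everywhere on $A$. Let $f\ne0$ support $C$ at $z$. Since $w\in U$, we have $\la w,f\ra<\la z,f\ra$, and therefore $\la1_Ax,f\ra>\la z,f\ra$. But Step 1 gives $\la1_Ax,f\ra=\la x,f\ra\le\la z,f\ra$, a contradiction.

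Thus $1_AU\subset C$. The set $1_AU$ is open in $L_p(A)$, so each of its points is a strict convex combination of $w\in U$ and a point of $C$. Hence $1_AU\subset U$.

\emph{Step 3.} Choose $x$ and $\varepsilon>0$ with $x+\varepsilon\B\subset U$. By Lemma \ref{sier}, there is a partition $\Omega_1,\dots,\Omega_N$ of $\Omega$ with $\|1_{\Omega_i}x\|\le\varepsilon$ for all $i$. Put $A_k=\bigcup_{i>k}\Omega_i$, so that $1_{A_0}x=x\in U$. If $k<N$ and $1_{A_k}x\in U$, then Step 2 applies to $A_k$ and gives
$$1_{A_{k+1}}x=1_{A_k}\big(x-1_{\Omega_{k+1}}x\big)\in1_{A_k}U\subset U.$$
By induction, $0=1_{A_N}x\in U$.
\end{proof}

\begin{cor}\label{Lp}
Let $\mu$ be atomless, and let $C\neq L_p$ be doubly convex with nonempty interior. Then, for some $r>0$,
$$r\B\subset C\subset2^{4/\bar p}\,\frac{\bar p-1}{\bar p-2}\;r\B .$$
In particular, $C$ is not a half-space, a finite intersection of half-spaces, or a cone. If $C$ is a ball, its centre is $0$.
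\end{cor}

\begin{proof}
The inclusions follow from Theorems \ref{origin} and \ref{round}, and the sets listed are unbounded. Suppose that $C=c+\rho\B$ with $c\neq0$. Choose $A$ with $\mu(A)>0$ and $1_Ac\ne c$, and a unit vector $e\in L_p(A)$. Then $x=c+\rho e\in C$, but $\|1_Ax-c\|^p=\rho^p+\|c-1_Ac\|^p>\rho^p$. This contradicts Theorem \ref{round}(i).
\end{proof}

\begin{re}
For $p=4$ and $p=4/3$, the ratio of radii is at most $3$ in $L_p[0,1]$, while the best ratio in $\ell_p$ is $9/2$. The assumption of nonempty interior cannot be dropped from Corollary \ref{Lp}, because the positive cone is doubly convex. The normalization of $J$ also matters: the unbounded set $\{x:\|1_Ax\|\le1\}$, where $\mu(\Omega\setminus A)>0$, has convex image under $x\mapsto|x|^{p-1}\sgn x$.
\end{re}

We now turn to norms with no nontrivial doubly convex sets at all. No interior is assumed from here on. For $f\in E^*$ we also write $f(x)$ for $\la x,f\ra$.

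\begin{lem}\label{crit}
Let $E$ be uniformly convex and uniformly smooth, with $\dim E\ge3$. Suppose that there is a dense set $\F\subset E^*$ with the following property.
\begin{itemize}
\item[{\rm(P)}] Let $f\in\F$ and $z,x,h\in E$, with $z\ne0$ and $f(z)=0<f(x)$. If $\la h,Jy-Jz\ra\le0$ for all $y\in[z,x]$, then $f(h)\le0$.
\end{itemize}
Then every doubly convex subset of $E$ is trivial.
\end{lem}

\begin{proof}
Let $C$ be doubly convex and contain linearly independent points $x_0,x_1$. We show that $C$ is a centred ball or $E$. Let $Q$ be the retraction of Lemma \ref{Q}.

\emph{Step 1. $JC$ is not contained in a two-dimensional subspace.} Otherwise some $h\neq0$ in $E$ annihilates $JC$. The set $W=\{f\in E^*:f(x_0)<0<f(x_1)\}$ is open and nonempty. Each $f\in W\cap\F$ vanishes at a nonzero point of $[x_0,x_1]$, so (P), applied to $\pm h$, gives $f(h)=0$. By density this holds for all $f\in W$. Hence $h=0$, a contradiction.

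\emph{Step 2. If $f\in E^*$, $x\in C$ and $w\in E$ satisfy $f(x)>0$ and $f(w)>0$, then $f(Qw)\ge0$.} Suppose that $f(Qw)<0$. By density we may take $f\in\F$. We first find a path from $w$ to $x$ in $\{f>0\}$ along which $Q$ does not vanish.

If $0\notin C$, the segment will do. Let $0\in C$. For $s\in JC$ consider the convex set
$$H_s=\{y\in E:f(y)>0,\ \la y,s\ra>0\}.$$
By \eqref{Qchar}, $Q$ does not vanish on $H_s$. Since $Qw\ne0$, \eqref{Qchar} also gives $w\in H_{s_0}$ for some $s_0\in JC$. Moreover $x\in H_{s_1}$ for $s_1=Jx$. If $f,s_0,s_1$ are linearly independent, then $H_{s_0}$ meets $H_{s_1}$. If they are not, Step 1 provides $s_2\in JC$ outside their span. Some vector is then annihilated by $f,s_0,s_1$ but not by $s_2$. Adding a suitable multiple of it to $w$ and to $x$ shows that $H_{s_2}$ meets both $H_{s_0}$ and $H_{s_1}$. In either case the path exists.

Since $f(Qw)<0<f(Qx)$, there is a point $y$ on the path with $f(Qy)=0$. By \eqref{Qchar}, property (P) applies to $z=Qy$ and $h=y-z$. It gives $f(y)=f(h)\le0$, a contradiction.

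\emph{Step 3. $C$ is not contained in a two-dimensional subspace.} Otherwise $C\subset Y=\spa\{x_0,x_1\}$. Take $w\notin Y$ so close to $x_0$ that $Qw$ and $x_1$ are linearly independent. Then $w,Qw,x_1$ are linearly independent. A functional taking the values $1,-1,1$ on them contradicts Step 2.

\emph{Step 4. For $w\neq0$, $Qw$ is a nonnegative multiple of $w$.} Otherwise there is $f$ with $f(w)>0>f(Qw)$. By Step 3, some $x\in C$ lies outside $\spa\{w,Qw\}$. We can change $f$ off this span so that $f(x)>0$, which contradicts Step 2.

\emph{Step 5.} Letting $t\to0$ from both sides in $Q(tw)$ shows that $Q0=0$, so $0\in C$. For a unit vector $u$ put $r(u)=\sup\{t:tu\in C\}\in[0,\infty]$. If $t>r(u)$, then $Q(tu)=t'u$ with $0\le t'\le r(u)$. So \eqref{Qchar} gives $\la u,Jx\ra\le t'\le r(u)$ for all $x\in C$. Consequently, for unit vectors $u,v$ with $\la u,Jv\ra>0$,
\begin{equation}\label{creep}
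r(u)\ge r(v)\la u,Jv\ra .
\end{equation}
Let $\omega$ be the modulus of continuity of $J$ on the unit sphere. Since $\la u-v,Ju\ra\ge0$,
$$\la u,Jv\ra=1+\la u-v,Jv\ra\ge1-\|u-v\|\,\omega(\|u-v\|).$$
Join any two unit vectors $u,v$ by a path of finite length $L$ in the unit sphere, and cut it into $N$ pieces of equal length. For large $N$, repeated use of \eqref{creep} gives
$$r(u)\ge r(v)\Big(1-\frac LN\,\omega\Big(\frac LN\Big)\Big)^N.$$
Letting $N\to\infty$ yields $r(u)\ge r(v)$. Thus $r$ is constant, and $C$ is a centred ball or $E$.
\end{proof}

\begin{theo}\label{rigid}
Let $(E,|\cdot|)$ be a separable, uniformly convex and uniformly smooth Banach space with $\dim E\ge3$, and let $0<\varepsilon\le1$. There is a uniformly convex and uniformly smooth norm $\|\cdot\|$ on $E$, with $|x|\le\|x\|\le(1+\varepsilon)|x|$, for which every doubly convex set is trivial. If $|\cdot|$ is $2$-uniformly convex, so is $\|\cdot\|$.
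\end{theo}

\begin{proof}
The dual of $E$ is separable. Choose a countable dense subset of its unit sphere, and let $(f_n)_{n\ge1}$ list each member infinitely often. Let $\F$ be the set of positive multiples of the $f_n$. Put $\varepsilon_n=\varepsilon/(4\cdot n!)$ and $N_0=|\cdot|$, and define inductively
$$\nu_n(x)=\big(f_n(x)^2+\delta_n^2|x|^2\big)^{1/2},\qquad N_n=N_{n-1}+\varepsilon_n\nu_n .$$
Here $0<\delta_n\le\varepsilon_n/n$ is chosen so small that
\begin{equation}\label{choice}
|\nabla N_{n-1}(x)-\nabla N_{n-1}(y)|\le\frac{\varepsilon_n}n\quad\text{whenever }|x|,|y|\ge\frac1n\text{ and }|x-y|\le n\delta_n .
\end{equation}
This is possible because, for $x\ne0$,
\begin{equation}\label{grad}
\nabla\nu_n(x)=\frac{f_n(x)f_n+\delta_n^2|x|\,\nabla N_0(x)}{\nu_n(x)},
\end{equation}
so that each $\nabla N_n$ is uniformly continuous outside every neighbourhood of $0$.

Put $\|x\|=\lim_nN_n(x)$. Each $\nu_n$ is a norm with $\nu_n\le\sqrt2\,|\cdot|$, so $|x|\le\|x\|\le(1+\varepsilon)|x|$ and $|\nabla\nu_n|\le\sqrt2$. The derivatives $\nabla N_n$ therefore converge uniformly on $E\setminus\{0\}$. By Lemma \ref{J}, $\|\cdot\|$ is uniformly smooth.

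For uniform convexity, let $\|x\|=\|y\|=1$ and $|x|\le|y|$. Put $\hat x=x/|x|$ and $\hat y=y/|y|$. Then $|x|\ge\frac12$ and $\|x-y\|\le2\|\hat x-\hat y\|\le4|\hat x-\hat y|$. Since $\|\cdot\|-|\cdot|$ is a norm,
$$2-\|x+y\|\ge|x|+|y|-|x+y|\ge|x|\big(2-|\hat x+\hat y|\big).$$
Hence the moduli of convexity satisfy $\delta_{\|\cdot\|}(t)\ge\frac12\delta_{|\cdot|}(t/4)$. This proves both convexity assertions.

It remains to verify (P) for the duality mapping $J$ of $\|\cdot\|$. Let $f,z,x,h$ be as in (P); we may assume $|f|=1$. Put $z_n=z+\delta_n(x-z)\in[z,x]$, and let $n\to\infty$ through the indices with $f_n=f$. By \eqref{choice},
$$\nabla N_{n-1}(z_n)-\nabla N_{n-1}(z)=o(\varepsilon_n).$$
The terms $\varepsilon_k\nabla\nu_k$ with $k>n$ also contribute $o(\varepsilon_n)$, because $\sum_{k>n}\varepsilon_k\le\varepsilon_n/n$. Since $f(z)=0$ and $f(z_n)=\delta_nf(x)$, formula \eqref{grad} gives
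$$\nabla\nu_n(z)\to0,\qquad\nabla\nu_n(z_n)\to cf,\qquad\text{where }c=\frac{f(x)}{(f(x)^2+|z|^2)^{1/2}}>0.$$
Finally, $\|z_n\|-\|z\|=O(\delta_n)=o(\varepsilon_n)$. Altogether,
$$\frac{Jz_n-Jz}{\varepsilon_n}\longrightarrow c\,\|z\|\,f .$$
As $\la h,Jz_n-Jz\ra\le0$, we get $f(h)\le0$. Lemma \ref{crit} completes the proof.
\end{proof}

\begin{re}
The condition $\dim E\ge3$ is needed. In the plane, $J$ acts on the circle of directions as a homeomorphism that preserves antipodes, so every closed convex cone is doubly convex.
\end{re}

Applying Theorem \ref{rigid} to a Hilbert space and using Lemma \ref{run}, we obtain the following.

\begin{cor}\label{hilb}
There are $2$-uniformly convex and uniformly smooth norms on $\ell_2$, arbitrarily close to the Hilbert norm, with the following property. For every nontrivial closed convex set $C\ne\emptyset$, there is a solvable problem on $C$ for which the point $y_0$ in \eqref{scheme} lies outside $C$.
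\end{cor}

\subsection*{\normalsize CONCLUSION}
Lemma \ref{run} identifies a hypothesis that the algorithm of \cite{source} needs in order to evaluate $B_ky_n$; we do not address its convergence. The same hypothesis is made explicitly in \cite{uba}. Although it holds for every closed convex set in a Hilbert space, it is very restrictive elsewhere. In atomless $L_p$, Corollary \ref{Lp} shows that every admissible proper subset with interior is within a fixed factor of a centred ball. Theorems \ref{round} and \ref{sharp} give the exact factor for neighbourhoods of the origin whenever the measure has an atom. Theorem \ref{rigid} carries the phenomenon found in \cite{bg} for subspaces of $\R^n$ over to all closed convex sets, and to infinite dimensions, for a dense set of norms. By \cite{kt}, these results also describe the convex sunny generalized nonexpansive retracts of the spaces concerned.

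Two points are not settled here. For atomless measures, the best ratio of radii lies between $K_p$ and $2^{2/\bar p}K_p$, so it is determined only up to a factor less than $2$. We also have no description of the doubly convex subsets of $L_p$ with empty interior.

\begin{thebibliography}{99}
\bibitem{source} O. I. Agha Ibiam, L. O. Madu, E. U. Ofoedu, C. E. Onyi and H. Zegeye, Hybrid algorithm for nonlinear equilibrium, variational inequality and fixed point problems, \emph{Journal of Physical Research} 7 (2017), no.~1; posted on arXiv in December 2020.
\bibitem{alber} Ya. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, Dekker, 1996, 15--50.
\bibitem{bog} V. I. Bogachev, \emph{Measure Theory}, Springer, 2007.
\bibitem{bg} A. P. Bosznay and B. M. Garay, On norms of projections, \emph{Acta Sci. Math. (Szeged)} 50 (1986), 87--92.
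\bibitem{calvert} B. Calvert, Convergence sets in reflexive Banach spaces, \emph{Proc. Amer. Math. Soc.} 47 (1975), 423--428.
\bibitem{cior} I. Cioranescu, \emph{Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems}, Kluwer, 1990.
\bibitem{dgz} R. Deville, G. Godefroy and V. Zizler, \emph{Smoothness and Renormings in Banach Spaces}, Longman, 1993.
\bibitem{it} T. Ibaraki and W. Takahashi, A new projection and convergence theorems for the projections in Banach spaces, \emph{J. Approx. Theory} 149 (2007), 1--14.
\bibitem{kkl} A. A. Khan, D. Kong and J. Li, Dual and generalized dual cones in Banach spaces, arXiv:2303.00071.
\bibitem{kt} F. Kohsaka and W. Takahashi, Generalized nonexpansive retractions and a proximal-type algorithm in Banach spaces, \emph{J. Nonlinear Convex Anal.} 8 (2007), 197--209.
\bibitem{lp} A. Lytchak and A. Petrunin, About every convex set in any generic Riemannian manifold, \emph{J. Reine Angew. Math.} 782 (2022), 235--245.
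\bibitem{mt} S. Matsushita and W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, \emph{J. Approx. Theory} 134 (2005), 257--266.
\bibitem{uba} M. O. Uba, A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints, arXiv:2606.00575.
\end{thebibliography}

\end{document}
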